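# Two-Cluster Synchronization of Kuramoto Oscillators and the Commutation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local exponential stability of cluster synchronization in undirected Kuramoto networks with two connected clusters that form an external equitable partition. Kato and Ishii proved stability when the intra- and inter-cluster Jacobians commute. Their conclusion is *unconditional*: it holds for every intra-cluster gain and every frequency difference at which the clusters drift. We ask when commutation is necessary for unconditional stability, and classify the inter-cluster graphs for which it is. It is necessary for all of them exactly when one cluster has at least three times as many nodes as the other. We also determine how much noncommutativity can be tolerated. For clusters of equal size, the sharp eigenratio condition is $\delta^2\le\pi s\cot\pi s$, where $\delta$ is the relative spread of the nonzero intra-cluster Laplacian eigenvalues and $s\in(0,1/2)$ is the normalized second singular value of the inter-cluster weights. For one-to-one inter-cluster links, we find the exact frequency difference above which a given network is stable at every gain.

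## I. Introduction

Two internally synchronized groups of oscillators whose frequencies are too far apart to lock drift past each other. The links between them are then alternately attractive and repulsive. This effect has zero mean, but it can break the groups apart. Most stability conditions prevent this by making some parameter large. This paper is about networks that are stable because of their structure alone.

### A. Stability Conditions for Two Clusters

External equitable partitions give invariant cluster synchronization manifolds [3]. Menara et al. [2] proved stability for dominant intra-cluster weights and in the limit of large frequency differences. For two clusters, they also gave a quantitative sufficient condition and treated the case of a scalar intra-cluster Jacobian [2, Thms. 3.5 and 3.6]. Approximate small-gain conditions appear in [4], and periodic averaging is used in [5].

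The closest result is due to Kato and Ishii [1, Thm. 4]: two drifting clusters are stable whenever the intra- and inter-cluster Jacobians commute. They also simulate one unstable noncommuting network. Commutation is a familiar device for decoupling variational equations in multiplex networks [7], [8]. It holds automatically under uniform all-to-all coupling, where transverse exponents are scalar averages (see, e.g., [9]).

The commutation condition involves neither the overall strength of the intra-cluster coupling nor the size of the frequency difference. This suggests a question that, to our knowledge, has not been considered: *is commutation only a convenience, or must a network that is stable for all these parameter values satisfy it?*

### B. Averaging near the Locking Threshold

In [1], averaging is performed at large frequency differences. Our question is decided at the other end of the drifting regime, where the clusters almost lock. We therefore remove the inter-cluster term exactly and average only afterwards. This change of variables is standard in vibrational control and has been used for cluster synchronization [2], [6]. Here the resulting averages are Legendre functions. Whether they diverge at the locking threshold depends on the gaps between inter-cluster eigenvalues.

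Averaging covers only small gains. To cover all gains, we use a nonmonotonic Lyapunov function in the spirit of [1], [10], and a weighted small-gain estimate.

### C. Contributions and Paper Structure

All results concern local stability for two clusters under the assumptions of Section II.

1. We classify the inter-cluster graphs for which unconditional stability forces commutation. Every graph has this property exactly when the ratio of cluster sizes is at least three. (Section IV-A)
2. We give an eigenratio condition for stability at all gains. For clusters of equal size, it is sharp for every nonuniform inter-cluster graph and every drifting frequency difference. We also extend [1, Thm. 4] to approximately commuting networks. (Section IV-B)
3. For one-to-one links, we find the exact frequency threshold for stability at all gains, for each individual network. (Section IV-C)

Section III develops the linear theory, and Section V gives examples. One technical lemma is proved in the Appendix.

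### D. Notations

The mean of a $\pi$-periodic function $f$ is $\langle f\rangle$. Vector and matrix norms are Euclidean, and $\preceq$ is the semidefinite order. For $c>0$ and a symmetric matrix $S$, we write $c^S=\exp(S\log c)$. The imaginary unit is $\mathrm i$.

## II. Preliminaries

### A. Problem Formulation

Let $\Pi=\{\mathcal C_1,\mathcal C_2\}$ partition $N$ nodes into clusters of sizes $n_1\ge n_2\ge2$. A *network* is a choice of weights $a_{ij}=a_{ji}\ge0$ for which each cluster induces a connected graph. For $i\in\mathcal C_l$, consider

$$
\dot\theta_i=\omega_i+\gamma\sum_{j\in\mathcal C_l}a_{ij}\sin(\theta_j-\theta_i)+\sum_{j\notin\mathcal C_l}a_{ij}\sin(\theta_j-\theta_i),\tag{1}
$$

where $\gamma>0$ is the intra-cluster gain. We impose the two assumptions of [1], [2] throughout.

**Assumption 1.** The natural frequencies are constant on each cluster.

**Assumption 2.** The block $W=[a_{ij}]_{i\in\mathcal C_1,j\in\mathcal C_2}$ has constant row sums $d_1>0$ and constant column sums $d_2>0$.

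The manifold $\mathcal S_\Pi$ of phase vectors that are constant on each cluster is then invariant. It is *exponentially stable* if there are $C,\lambda>0$ such that all solutions starting near it satisfy

$$
\operatorname{dist}(\theta(t),\mathcal S_\Pi)\le Ce^{-\lambda t}\operatorname{dist}(\theta(0),\mathcal S_\Pi).
$$

Let $\bar\omega$ be the absolute difference of the two natural frequencies, and put $\bar a=d_1+d_2$. On $\mathcal S_\Pi$, the phase difference of the clusters obeys $\dot z=\bar\omega-\bar a\sin z$. We consider the drifting regime $\bar\omega>\bar a$.

**Definition 1.** A network is *unconditionally stable* if $\mathcal S_\Pi$ is exponentially stable for every $\gamma>0$ and every $\bar\omega>\bar a$.

Let $\mathcal H_l$ be the space of zero-sum vectors supported on $\mathcal C_l$, and let $\mathcal H=\mathcal H_1\oplus\mathcal H_2$. The Laplacians $L_{\rm intra}$ and $L_{\rm inter}$ of the intra- and inter-cluster edges preserve the span of the cluster indicators. Being symmetric, they also preserve $\mathcal H$. Define

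$$
L=L_{\rm intra}|_{\mathcal H}=\operatorname{diag}(L_1,L_2)\succ0,\qquad S=\frac2{\bar a}L_{\rm inter}|_{\mathcal H}-I.
$$

The Jacobians in [1] represent $-L$ and $-L_{\rm inter}|_{\mathcal H}$ in spanning-tree coordinates. Thus [1, Thm. 4] says that $LS=SL$ implies unconditional stability.

**Definition 2.** The block $W$ is *rigid* if every unconditionally stable network with this block satisfies $LS=SL$.

Since $n_1d_1=n_2d_2$, we have $S=\eta Z+X$ on $\mathcal H$, where

$$
\eta=\frac{n_1-n_2}{N},\qquad Z=\begin{bmatrix}-I&0\\0&I\end{bmatrix},\qquad X=-\frac2{\bar a}\begin{bmatrix}0&W\\W^{\mathsf T}&0\end{bmatrix}.
$$

Because $ZX=-XZ$,

$$
S^2=\eta^2I+X^2,\qquad ZS+SZ=2\eta I.\tag{2}
$$

Let $\rho_1,\dots,\rho_{n_2-1}$ be the singular values of $2W/\bar a\colon\mathcal H_2\to\mathcal H_1$, with orthonormal singular vectors $u_j\in\mathcal H_1$ and $v_j\in\mathcal H_2$. On $\operatorname{span}(u_j,v_j)$, the eigenvalues of $S$ are $\pm(\eta^2+\rho_j^2)^{1/2}$. On the remaining $n_1-n_2$ dimensions of $\mathcal H_1$, we have $S=-\eta I$. Put

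$$
\rho=\max_j\rho_j,\qquad s=\|S\|=\sqrt{\eta^2+\rho^2}.
$$

Then $s\le1$, since $L_{\rm inter}\succeq0$. Also, $\rho=0$ exactly when all entries of $W$ are equal. If $n_1=n_2$, then $s$ is the second singular value of $W$ divided by the first.

### B. Reformulation as a Periodic Linear System

Set

$$
k=\frac{\bar a}{\bar\omega},\qquad\Omega=\sqrt{\bar\omega^2-\bar a^2},\qquad\varepsilon=\frac{2\gamma}{\Omega},\qquad h(\tau)=1-k\cos2\tau.
$$

The parameters in Definition 1 correspond to all $\varepsilon>0$ and $k\in(0,1)$. Consider

$$
y'=-\varepsilon\,h^{S/2}Lh^{-S/2}y.\tag{3}
$$

We call (3) *stable* if all its Floquet multipliers have modulus less than one, and *unstable* if one has modulus greater than one.

**Lemma 1.** If (3) is stable, then $\mathcal S_\Pi$ is exponentially stable. If (3) is unstable, then so is $\mathcal S_\Pi$.

*Proof.* Modulo common rotations, $\mathcal S_\Pi$ is a periodic orbit of period $2\pi/\Omega$. Its nontrivial multipliers are those of

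$$
\dot x=-\gamma Lx-\tfrac12\bar a\cos z\,(I+S)x,\qquad x\in\mathcal H.
$$

The function $g=1/\dot z$ satisfies $\dot g=\bar ag\cos z$. Differentiating again and using $\bar a\sin z=\bar\omega-1/g$ gives $\ddot g=\bar\omega-\Omega^2g$. Since $\min g=1/(\bar\omega+\bar a)$, after a time shift we have $g=\bar\omega\Omega^{-2}h(\tau)$ with $\tau=\Omega t/2$.

Hence $\bar a\cos z=\dot h/h$, and the periodic substitution $y=h^{(I+S)/2}x$ gives (3). The claims follow from the linearization principle for periodic orbits [11]. ∎

## III. Some Stability Criteria for the Periodic System

In this section $L\succ0$ and $S$ are arbitrary symmetric matrices with $s=\|S\|\le1$. Matrix entries refer to an orthonormal eigenbasis of $S$, with eigenvalues $p_i$.

### A. The Averaged System

The average of the matrix in (3) is

$$
L_{\rm av}=\langle h^{S/2}Lh^{-S/2}\rangle,\qquad (L_{\rm av})_{ij}=L_{ij}\langle h^{(p_i-p_j)/2}\rangle.
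$$

Define

$$
F(p,k)=\langle h^p\rangle\langle h^{-p}\rangle.
$$

By Laplace's integral, this is the product of the Legendre functions $P_p$ and $P_{-p}$ at $(1-k^2)^{-1/2}$. In particular, $F(1,k)=(1-k^2)^{-1/2}$.

**Lemma 2.** For $p\ne0$, the function $F(p,k)$ is strictly increasing in $k$, and

$$
\lim_{k\to1}F(p,k)=\begin{cases}\dfrac{\tan\pi p}{\pi p},&|p|<1/2,\\[4pt]\infty,&|p|\ge1/2.\end{cases}
$$

*Proof.* The number $F$ is the mean over $(\tau,\sigma)$ of $\cosh\bigl(p\log[h(\tau)/h(\sigma)]\bigr)$. Unless $\cos2\tau=\cos2\sigma$, the ratio $h(\tau)/h(\sigma)$ moves strictly monotonically away from $1$ as $k$ increases. This proves monotonicity.

We have $\sin^2\tau\le h\le2$, and $h\to2\sin^2\tau$ as $k\to1$. For $|p|\ge1/2$, apply Fatou's lemma. For $|p|<1/2$, apply dominated convergence, the formula

$$
\langle|\sin\tau|^{2p}\rangle=\frac{\Gamma(p+1/2)}{\sqrt\pi\,\Gamma(p+1)},
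$$

and the reflection formula for $\Gamma$. ∎

Call a symmetric matrix $M$ *banded* if $M_{ij}=0$ whenever $|p_i-p_j|\ge1$. Commutation with $S$ asks for this whenever $p_i\ne p_j$.

**Proposition 1.**

1. If $L_{\rm av}$ has an eigenvalue with negative real part, then (3) is unstable for all small $\varepsilon>0$.
2. If $L$ is not banded, then $L_{\rm av}$ has such an eigenvalue for all $k$ close to $1$.
3. If $\Delta$ is banded and $|c|$ is small enough, then (3) with $L=I+c\Delta$ is stable for all $\varepsilon>0$ and $k\in(0,1)$.

*Proof.* For fixed $k$, the monodromy matrix is $I-\pi\varepsilon(L_{\rm av}+O(\varepsilon))$. Continuity of eigenvalues gives 1).

If all eigenvalues $\lambda_j$ of $L_{\rm av}$ have nonnegative real parts, then

$$
\sum_{i,j}L_{ij}^2\,F\Bigl(\frac{p_i-p_j}2,k\Bigr)=\operatorname{tr}L_{\rm av}^2\le\sum_j(\operatorname{Re}\lambda_j)^2\le(\operatorname{tr}L_{\rm av})^2=(\operatorname{tr}L)^2.
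$$

If $L$ is not banded, the left side diverges as $k\to1$ by Lemma 2. This gives 2).

For 3), nonzero solutions satisfy

$$
(\log\|y\|)'\le-\varepsilon\Bigl(1-|c|\sum_{i,j}|\Delta_{ij}|\,h^{(p_i-p_j)/2}\Bigr).
$$

Only exponents of modulus less than $1/2$ occur. Since $\sin^2\tau\le h\le2$, the mean of the sum is bounded uniformly in $k$. The right side therefore has negative mean for small $|c|$. ∎

### B. A Nonmonotonic Lyapunov Function

**Proposition 2.** Let $L=\mu(I+\Delta)$ with $\mu>0$ and $\|\Delta\|\le\delta$. If $\delta^2F(s,k)<1$, then (3) is stable for every $\varepsilon>0$.

*Proof.* Choose $c>0$ with $c^{2s}=\langle h^s\rangle/\langle h^{-s}\rangle$. Put $\xi=c^{-S/2}y$, $D=(h/c)^{S/2}$, and $V=\|\xi\|^2$. Then $\xi'=-\varepsilon DLD^{-1}\xi$, and

$$
2|(D\xi)^{\mathsf T}\Delta D^{-1}\xi|\le\delta\bigl(\|D\xi\|^2+\|D^{-1}\xi\|^2\bigr)\le\delta\bigl[(h/c)^s+(h/c)^{-s}\bigr]V.
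$$

Therefore

$$
V'\le-\varepsilon\mu\bigl(2-\delta[(h/c)^s+(h/c)^{-s}]\bigr)V.
$$

The square bracket has mean $2\sqrt{F(s,k)}$. Thus $V$ contracts by a fixed factor over each period. ∎

### C. A Weighted Small-Gain Criterion

We next replace $\mu I$ by any positive definite matrix that commutes with $S$. This requires an estimate that is uniform in the decay rate $\mu$.

**Lemma 3.** Let $\mu>0$ and $|p|\le1$. Let $y\colon\mathbb R\to\mathbb C$ be $C^1$ with $y(\tau+\pi)=\zeta y(\tau)$, where $|\zeta|=1$. Then

$$
\langle h^p|y+y'/\mu|^2\rangle\ge\max\{1-4p^2,\ (1-k^2)^{|p|/2}\}\,\langle h^p|y|^2\rangle.
$$

*Proof.* See the Appendix. ∎

**Proposition 3.** Let $L_0\succ0$ commute with $S$, and suppose that

$$
(1-\delta)L_0\preceq L\preceq(1+\delta)L_0.\tag{4}
$$

If $\delta^2<\max\{1-4s^2,(1-k^2)^{s/2}\}$, then (3) is stable for every $\varepsilon>0$.

*Proof.* Choose the eigenbasis of $S$ so that $\varepsilon L_0=\operatorname{diag}(\mu_i)$. Suppose that (3) has a nonzero Floquet solution $y$ whose multiplier has modulus one. Then

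$$
h^{-S/2}(y'+\varepsilon L_0y)=-\varepsilon(L-L_0)h^{-S/2}y.
$$

Multiply by $(\varepsilon L_0)^{-1/2}$ and use $\|L_0^{-1/2}(L-L_0)L_0^{-1/2}\|\le\delta$ to get

$$
\sum_i\mu_ih^{-p_i}|y_i+y_i'/\mu_i|^2\le\delta^2\sum_i\mu_ih^{-p_i}|y_i|^2.
$$

Taking means contradicts Lemma 3, since $|p_i|\le s$.

The same argument applies to $L_0+t(L-L_0)$ for $0\le t\le1$, so no multiplier meets the unit circle along this path. At $t=0$, the multipliers are $e^{-\pi\mu_i}<1$. ∎

## IV. Cluster Synchronization Conditions

### A. Necessity of Commutation

Our first theorem answers the question of the Introduction.

**Theorem 1.** Under Assumptions 1 and 2, the following hold.

1. If $n_1>n_2$, then $W$ is rigid if and only if every nonzero $\rho_j$ satisfies
$$
\rho_j^2\ge\frac{3n_2-n_1}{n_1+n_2}.\tag{5}
$$
2. If $n_1=n_2$, then $W$ is rigid if and only if either all $\rho_j$ belong to $\{0,1\}$, or they all equal one number that is at least $1/2$.
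3. Every admissible $n_1\times n_2$ block is rigid if and only if $n_1\ge3n_2$.

*Proof.* We first show that $W$ is rigid if and only if every banded symmetric $\Delta$ that commutes with $Z$ also commutes with $S$.

If a network is unconditionally stable, then $L$ is banded by Proposition 1, and $L$ commutes with $Z$. This proves one direction. Conversely, suppose that a banded $\Delta$ commutes with $Z$ but not with $S$. Extend $I+c\Delta$ by zero on $\mathcal H^\perp$. The result is symmetric and block diagonal, has zero row sums, and has off-diagonal entries $-1/n_l+O(c)$ in block $l$. For small $c\ne0$, it is therefore the intra-cluster Laplacian of a network. This network is noncommuting, and it is unconditionally stable by Proposition 1.

*Part 1.* Here $\eta>0$, and (5) is equivalent to

$$
\eta+(\eta^2+\rho_j^2)^{1/2}\ge1.\tag{6}
$$

Assume (6) for all nonzero $\rho_j$. Let $\Delta$ be banded and commute with $Z$. Take eigenvectors $e_+,e_-$ of $S$ with a positive and a negative eigenvalue, respectively. Both eigenvalues have modulus at least $\eta$.

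- If either modulus exceeds $\eta$, the eigenvalues differ by at least one, by (6). Hence $e_+^{\mathsf T}\Delta e_-=0$.
- Otherwise (2) gives $Xe_\pm=0$, so $Ze_\pm=\pm e_\pm$. Again $e_+^{\mathsf T}\Delta e_-=0$.

Thus $\Delta$ commutes with $U=S|S|^{-1}$. The matrix $|S|=(\eta^2I+X^2)^{1/2}$ commutes with $Z$, so (2) yields

$$
ZU+UZ=2\eta|S|^{-1}.
$$

It follows that $\Delta$ commutes with $|S|$, and hence with $S=U|S|$.

Now suppose that (6) fails for some $\rho_j>0$. Choose a unit vector $u_0\in\mathcal H_1$ orthogonal to all the $u_i$, so that $Su_0=-\eta u_0$. Let $\Delta=u_ju_0^{\mathsf T}+u_0u_j^{\mathsf T}$, which commutes with $Z$. It couples only the eigenvalue $-\eta$ with $\pm(\eta^2+\rho_j^2)^{1/2}$, so it is banded. It does not commute with $S$, because $\Delta u_0=u_j$ is not an eigenvector of $S$.

*Part 2.* Now $S$ has eigenvectors $u_j\mp v_j$ with eigenvalues $\pm\rho_j$. In the two listed cases, distinct eigenvalues differ by at least one, so every banded matrix commutes with $S$.

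In any other case, one of the following choices is banded and commutes with $Z$ but not with $S$. If $0<|\rho_i-\rho_j|<1$ for some $i,j$, take

$$
\Delta=u_iu_j^{\mathsf T}+u_ju_i^{\mathsf T}+v_iv_j^{\mathsf T}+v_jv_i^{\mathsf T},
$$

which exchanges $u_i\pm v_i$ with $u_j\pm v_j$. Otherwise all $\rho_j$ equal one number in $(0,1/2)$, and we take $\Delta=Z$.

*Part 3.* If $n_1\ge3n_2$, then (5) always holds. If $n_1<3n_2$, take $W=\mathbf 1\mathbf 1^{\mathsf T}+c\,uv^{\mathsf T}$ with nonzero zero-sum vectors $u,v$ and small $c>0$. This block has exactly one nonzero $\rho_j$, which tends to zero with $c$. By Parts 1 and 2, it is not rigid. ∎

**Remark 1.** The gain must be allowed to vary for this converse. With $\xi=h^{-S/2}y$, equation (3) becomes $\xi'=-\varepsilon L\xi-(h'/2h)S\xi$. Its multipliers therefore have modulus at most

$$
e^{-\pi\varepsilon\lambda_{\min}(L)}\Bigl(\frac{1+k}{1-k}\Bigr)^s.
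$$

For fixed $\gamma$, this tends to zero as $\bar\omega\downarrow\bar a$. So whenever a network is unstable at $(\gamma,\bar\omega)$, it is stable at the same gain and a smaller frequency difference. Increasing the frequency difference can thus destroy cluster synchronization before restoring it as in [1, Thm. 3].

### B. Stability without Commutation: General Case

For $0\le\delta<1$, let $\mathcal N(W,\delta)$ be the set of networks with block $W$ and

$$
\frac{\lambda_{\max}(L)}{\lambda_{\min}(L)}\le\frac{1+\delta}{1-\delta}.
$$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $\rho>0$, and $\bar\omega>\bar a$.

1. If $\delta^2F(s,k)<1$, then $\mathcal S_\Pi$ is exponentially stable for every network in $\mathcal N(W,\delta)$ and every $\gamma>0$.
2. If $\delta^2\bigl[1+(\rho/s)^2(F(s,k)-1)\bigr]>1$, then $\mathcal S_\Pi$ is unstable for some network in $\mathcal N(W,\delta)$ and all small $\gamma>0$.
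3. Let $n_1=n_2$. Then these two thresholds coincide. All networks in $\mathcal N(W,\delta)$ are unconditionally stable if and only if either $\delta=0$, or
$$
s<\tfrac12\quad\text{and}\quad\delta^2\le\pi s\cot\pi s.
$$

*Proof.* Part 1 is Proposition 2, with $\mu$ the mean of $\lambda_{\min}(L)$ and $\lambda_{\max}(L)$.

For Part 2, take complete graphs with weights $(1-\delta)/n_1$ and $(1+\delta)/n_2$, so that $L=I+\delta Z$. Restrict to $\operatorname{span}(u_j,v_j)$ with $\rho_j=\rho$, which is invariant under $S$ and $Z$. In the eigenbasis of $S$, identity (2) shows that $Z$ has diagonal entries $\pm\eta/s$. Since $Z^2=I$, its off-diagonal entry has modulus $\rho/s$. Hence $L_{\rm av}$ has the eigenvalues

$$
1\pm\delta\sqrt{(\eta/s)^2+(\rho/s)^2F(s,k)}.
$$

One is negative, and Proposition 1 applies.

In Part 3 we have $\rho=s$, and the claim follows from Parts 1 and 2 and Lemma 2. ∎

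The value $s=1/2$ also decides whether the commutation condition is robust, for any cluster sizes and any eigenratio.

**Theorem 3.** Under Assumptions 1 and 2, the following hold.

1. If (4) holds for some $L_0\succ0$ commuting with $S$, and $\delta^2+4s^2<1$, then the network is unconditionally stable.
2. Let $s\ge1/2$ and $\rho>0$. If a network is unconditionally stable, then multiplying the weights inside one cluster by any positive factor other than one destroys this property.

*Proof.* Part 1 follows from Proposition 3.

For Part 2, choose $j$ with $\rho_j=\rho$. The eigenvectors of $S$ in $\operatorname{span}(u_j,v_j)$ have the form $u_j\cos\alpha+v_j\sin\alpha$ and $-u_j\sin\alpha+v_j\cos\alpha$, with $\sin\alpha\cos\alpha\ne0$. Their eigenvalues differ by $2s\ge1$. Unconditional stability makes $L$ banded, and so forces $u_j^{\mathsf T}Lu_j=v_j^{\mathsf T}Lv_j$. Both sides are positive, and rescaling one cluster changes exactly one of them. ∎

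**Remark 2.** For $n_1=n_2$ and $0<s<1/2$, Theorem 2 shows that the radius $\sqrt{1-4s^2}$ in Part 1 cannot be increased beyond $\sqrt{\pi s\cot\pi s}$. The expansion

$$
\frac{\tan\pi s}{\pi s}=\frac8{\pi^2}\sum_{j=1,3,5,\dots}\frac1{j^2-4s^2}
$$

shows that these radii differ by a factor of at most $\pi/\sqrt8<1.12$.

### C. Stability without Commutation: Special Case

Suppose that each node has exactly one neighbor in the other cluster, as in a two-layer multiplex network. After relabeling, $W=bI$, and we identify $\mathcal H_1$ with $\mathcal H_2$. The two layers may be arbitrary connected weighted graphs.

**Theorem 4.** Let Assumption 1 hold, let $W=bI$ with $b>0$, and define

$$
\delta=\max_{0\ne u\in\mathcal H_1}\frac{|u^{\mathsf T}(L_1-L_2)u|}{u^{\mathsf T}(L_1+L_2)u}<1,\qquad\omega^*=\frac{2b}{\sqrt{1-\delta^4}}.
$$

If $\bar\omega>\omega^*$, then $\mathcal S_\Pi$ is exponentially stable for every $\gamma>0$. If $2b<\bar\omega<\omega^*$, then it is unstable for all small $\gamma>0$.

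*Proof.* Here $\bar a=2b$ and $s=1$. Put $L_\pm=(L_1\pm L_2)/2$. The matrix $L_0=\operatorname{diag}(L_+,L_+)$ commutes with $S$ and satisfies (4). The inequality $\bar\omega>\omega^*$ means $\delta^2<\sqrt{1-k^2}$, so Proposition 3 gives stability.

On the two eigenspaces of $S$,

$$
L_{\rm av}=\begin{bmatrix}L_+&\langle h\rangle L_-\\\langle h^{-1}\rangle L_-&L_+\end{bmatrix}.
$$

This is similar to the direct sum of the two matrices $L_+\pm(1-k^2)^{-1/4}L_-$. If $2b<\bar\omega<\omega^*$, one of them has a negative eigenvalue, and Proposition 1 gives instability. ∎

## V. Case Studies

### A. Two Coupled Paths

Example 2 of [1] consists of two three-node paths with weights $a_1$ and $a_2$, joined node to node by links of weight $b=1$. Here $\delta=|a_1-a_2|/(a_1+a_2)$.

The unstable simulation in [1] has $a_1=0.01$, $a_2=1$, and $\bar\omega=4$. Theorem 4 gives $\omega^*\approx7.21$. Above this value, every network of this form with $a_2/a_1=100$ is stable, however small $a_1$ and $a_2$ are. For $2<\bar\omega<\omega^*$, sufficiently small weights with this ratio give instability.

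### B. Regular Inter-Cluster Graphs

Let the inter-cluster graph be unweighted and $d$-regular. Then $s$ is its second largest adjacency eigenvalue divided by $d$.

For fixed $d\ge2$, the Alon–Boppana bound [15] gives $s\ge2\sqrt{d-1}/d-o(1)$ as $N\to\infty$. For each $d\ge3$, there are arbitrarily large bipartite graphs with $s\le2\sqrt{d-1}/d$ [16]. For $d\ge2$, this number exceeds $1/2$ when $d\le14$ and is less than $1/2$ when $d\ge15$. For $d=1$, we have $s=1$.

By Theorem 3, fifteen is therefore the smallest degree at which unconditional stability of arbitrarily large networks of this kind can survive all small changes of the intra-cluster weights. For $d=64$, the graphs of [16] have $s<1/4$. Theorem 2 then gives unconditional stability whenever $\lambda_{\max}(L)/\lambda_{\min}(L)\le16$.

## VI. Conclusions and Future Directions

For two clusters, we have determined the inter-cluster graphs for which the commutation condition of [1] is equivalent to unconditional stability. We have also found sharp thresholds for clusters of equal size and for one-to-one links.

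For unequal sizes, the two bounds in Theorem 2 do not coincide, and the exact eigenratio threshold remains open. The gap in Remark 2 and the boundary case $\bar\omega=\omega^*$ in Theorem 4 are also unresolved. Three or more clusters require another approach, since the inter-cluster term generally cannot be removed by a single matrix exponential.

## Appendix

Throughout, $f=y+y'/\mu$ and $\beta=\sqrt{1-k^2}$.

### A. Proof of Lemma 3: The Constant $1-4p^2$

We may assume $|p|<1/2$. We first treat the limiting weight $w=|\sin\tau|^{2p}$ by the classical Riccati method. For $0\le q<1-4p^2$, consider

$$
\psi'=K(\tau)\psi,\qquad K=\mu\begin{bmatrix}-1&1/w\\-qw&1\end{bmatrix}.\tag{7}
$$

The coefficients are locally integrable. The transition matrix $M$ over $[0,\pi]$ is real, has determinant one, and depends continuously on $q$.

*Step 1: $\operatorname{tr}M>2$.* Continue $\log\sin\tau$ from $(0,\pi)$ to the upper half-plane. Since $\sin\tau=\frac{\mathrm i}2e^{-\mathrm i\tau}(1-e^{2\mathrm i\tau})$, a shift by $\pi$ changes this logarithm by $-\mathrm i\pi$. Put

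$$
D(\tau)=\operatorname{diag}(\sin^p\tau,\sin^{-p}\tau),\qquad C=\operatorname{diag}(e^{-\mathrm i\pi p},e^{\mathrm i\pi p}).
$$

Then $D(\tau+\pi)=D(\tau)C$, and the continuation of $K$ satisfies $K(\tau+\pi)=C^{-1}K(\tau)C$.

Near $n\pi$, we have $K=O(|\tau-n\pi|^{-2|p|})$. Its integrals over short rays and small arcs around $n\pi$ therefore tend to zero. By Grönwall's inequality, a fundamental matrix $\Psi$ extends continuously to the closed half-plane. Normalize $\Psi(0)=I$, so that $\Psi(\pi)=M$. The function $C\Psi(\tau+\pi)$ solves the same equation, and so equals $\Psi(\tau)CM$.

Consequently $\Xi=D\Psi$ satisfies $\Xi(\tau+\pi)=\Xi(\tau)CM$ and

$$
\Xi'=\begin{bmatrix}-\mu+p\cot\tau&\mu\\-\mu q&\mu-p\cot\tau\end{bmatrix}\Xi.
$$

The transition matrix of this system along any horizontal segment of length $\pi$ in the upper half-plane is similar to $CM$. As $\operatorname{Im}\tau\to\infty$, we have $\cot\tau\to-\mathrm i$ uniformly. Hence

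$$
\operatorname{tr}(CM)=2\cosh\pi(P+\mathrm iQ),\qquad(P+\mathrm iQ)^2=(\mu+\mathrm ip)^2-\mu^2q,
$$

with $P,Q$ real. Thus $P^2-Q^2=\mu^2(1-q)-p^2$ and $PQ=\mu p$. Taking real parts and using Euler's product for the cosine gives

$$
\begin{aligned}
\tfrac12\cos(\pi p)\operatorname{tr}M&=\cosh\pi P\,\cos\pi Q\\
&=\prod_{j=1,3,5,\dots}\Bigl[1-\frac{4p^2}{j^2}+\frac{4\mu^2}{j^2}\Bigl(1-q-\frac{4p^2}{j^2}\Bigr)\Bigr]\\
&>\prod_{j=1,3,5,\dots}\Bigl(1-\frac{4p^2}{j^2}\Bigr)=\cos\pi p.
\end{aligned}
$$

*Step 2: the inequality for $w$.* By Step 1, $M$ has a simple eigenvalue in $(0,1)$. The associated real Floquet solution $(\psi_1,\psi_2)$ of (7) can be chosen continuously in $q$. At $q=0$, it is $(e^{-\mu\tau},0)$.

The set of $q$ for which $\psi_1$ has no zero is relatively open, because only one period needs to be checked. It is also closed. Indeed, a limit of zero-free functions does not change sign. At a zero of $\psi_1$, however, we have $\psi_2\ne0$, and $(e^{\mu\tau}\psi_1)'=\mu e^{\mu\tau}\psi_2/w$ forces a sign change. So $\psi_1$ has no zero for any $q\in[0,1-4p^2)$.

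The function $r=\psi_2/\psi_1$ is therefore periodic and absolutely continuous, with $r'=\mu(2r-r^2/w-qw)$. Since $y'=\mu(f-y)$,

$$
\mu^{-1}(r|y|^2)'=w|f|^2-qw|y|^2-|ry-wf|^2/w.
$$

Integrating over a period and letting $q\uparrow1-4p^2$ gives

$$
\langle w|f|^2\rangle\ge(1-4p^2)\langle w|y|^2\rangle.\tag{8}
$$

By translating $y$, the same holds for every translate of $w$.

*Step 3: passage to $h^p$.* We use an instance of the intertwining identity for $\mathrm{SL}_2(\mathbb R)$ (cf. [13]). Define a continuous angle $\phi$ by

$$
\bigl(\sqrt{1-k}\cos\tau,\ \sqrt{1+k}\sin\tau\bigr)=\sqrt{h(\tau)}\,\bigl(\cos\phi(\tau),\ \sin\phi(\tau)\bigr).
$$

Taking determinants gives $\sqrt{h(\tau)h(\sigma)}\sin(\phi(\tau)-\phi(\sigma))=\beta\sin(\tau-\sigma)$, and hence $\phi'=\beta/h$. Substituting $\phi(\sigma)$ for $\sigma$, we obtain

$$
\frac1\pi\int_0^\pi w(\tau-\sigma)h(\sigma)^{-1-p}\,d\sigma=\beta^{-1-2p}\langle w\rangle\,h(\tau)^p.
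$$

Thus $h^p$ is a positive mixture of translates of $w$. Since (8) is linear in the weight, it holds for $h^p$. ∎

### B. Proof of Lemma 3: The Constant $(1-k^2)^{|p|/2}$

First let $p=1$. Write $\zeta=e^{2\pi\mathrm i\nu}$, $x_n=n+\nu$, and $\xi_n=2x_n/\mu$. Expand $y=\sum_{n\in\mathbb Z}y_ne^{2\mathrm ix_n\tau}$, so that $f$ has coefficients $(1+\mathrm i\xi_n)y_n$. The following computation is valid for every $f\in L^2(0,\pi)$:

$$
\langle h|f|^2\rangle-\beta\langle h|y|^2\rangle=\sum_nm_n|y_n|^2-k\operatorname{Re}\sum_nc_ny_n\overline{y_{n+1}},\tag{9}
$$

where

$$
m_n=1-\beta+\xi_n^2,\qquad c_n=(1+\mathrm i\xi_n)(1-\mathrm i\xi_{n+1})-\beta.
$$

We show that this tridiagonal form is nonnegative by a chain-sequence argument [12].

Put $\ell=\mu\sqrt{1-\beta}/2$ and

$$
\sigma_n=\frac{(1-\beta)(\xi_{n+1}-\xi_n)^2}{m_nm_{n+1}}=\frac{\ell^2}{(\ell^2+x_n^2)(\ell^2+x_{n+1}^2)}.
$$

Since $|c_n|^2=m_nm_{n+1}+\beta(\xi_{n+1}-\xi_n)^2$ and $k^2=1-\beta^2$,

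$$
k^2|c_n|^2=(1+\beta)(1-\beta+\beta\sigma_n)\,m_nm_{n+1}.\tag{10}
$$

Summing the identity

$$
\frac{1+4\ell^2}{(\ell^2+x_n^2)(\ell^2+x_{n+1}^2)}=\frac{1-2x_n}{\ell^2+x_n^2}+\frac{1+2x_{n+1}}{\ell^2+x_{n+1}^2}
$$

gives

$$
\sum_n\sigma_n=\frac2{1+4\ell^2}\sum_n\frac{\ell^2}{\ell^2+(n+\nu)^2}.
$$

The last sum equals $\pi\ell\sinh(2\pi\ell)/(\cosh2\pi\ell-\cos2\pi\nu)$, so it is largest at $\nu=0$. There it is at most $1+2\ell^2\sum_{n\ge1}n^{-2}\le1+4\ell^2$. Hence $\sum_n\sigma_n\le2$.

Set $t_n=-1+\sum_{j<n}\sigma_j\in[-1,1]$. From $(1+t_n)(1-t_{n+1})\ge0$, we get $-t_nt_{n+1}\ge\sigma_n-1$. Therefore

$$
(1-\beta t_n)(1+\beta t_{n+1})\ge(1+\beta)(1-\beta+\beta\sigma_n).
$$

With (10), this yields

$$
k|c_n||y_n||y_{n+1}|\le\tfrac12(1-\beta t_n)m_n|y_n|^2+\tfrac12(1+\beta t_{n+1})m_{n+1}|y_{n+1}|^2.
$$

Summing over $n$ shows that (9) is nonnegative.

Thus the operator $R\colon f\mapsto y$, with Fourier multiplier $(1+\mathrm i\xi_n)^{-1}$, has norm at most $\beta^{-1/2}$ on $L^2(h)$. Replacing $\xi_n$ by $-\xi_n$ gives the same bound for its unweighted adjoint. By duality, $R$ has norm at most $\beta^{-1/2}$ on $L^2(h^{-1})$. On unweighted $L^2$, its norm is at most one.

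The Stein–Weiss theorem [14] states that an operator with norms at most $M_0$ on $L^2(w_0)$ and $M_1$ on $L^2(w_1)$ has norm at most $M_0^{1-\vartheta}M_1^{\vartheta}$ on $L^2(w_0^{1-\vartheta}w_1^{\vartheta})$, for $0\le\vartheta\le1$. Taking $w_0=1$, $w_1=h^{\pm1}$, and $\vartheta=|p|$ gives $\langle h^p|f|^2\rangle\ge\beta^{|p|}\langle h^p|y|^2\rangle$. ∎
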